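# What Can a Prompt-Dependent Leaderboard Report? A Sharp Threshold for Covariances and a Characterization of Partial Orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Uncertainty-aware leaderboards report a partial order, determined by estimated utilities and their covariance. In the classical Bradley–Terry–Luce (BTL) model this covariance is highly constrained, because variances of utility differences are effective resistances. We ask which constraints remain at a single prompt when utilities depend linearly on $d$ prompt covariates. Suppose that $N$ models are compared and $M$ of them are displayed. We prove that the threshold for every covariance matrix to arise from some comparison design is
$$Nd(d+1)=\left(\tfrac12+o(1)\right)M^2,$$
uniformly in $N\ge M$ and $d\ge1$. Thus about $\sqrt{M/2}$ covariates are necessary and sufficient when all models are displayed, and about $M^2/4$ models when there is one covariate. We then show that the partial orders that can be reported are exactly the containment orders of Euclidean balls. Some partial orders are therefore impossible for any data. The $6\times6$ grid is impossible without covariates but possible with one. Finally, a vanishing proportion of additional wins at a prompt can move the winner from a certified first place to a certified next-to-last place at that same prompt.

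## 1 Introduction

A leaderboard that accounts for sampling error places one model above another only when the estimated gap is large relative to its standard error. What it can say is therefore governed by the covariance of the estimated utilities. In the classical BTL model the information matrix is a graph Laplacian. As a result, squared standard errors obey the triangle inequality, and a win never lowers the winner relative to any competitor. These properties hold for every comparison design, and they survive when only some of the fitted models are displayed.

Avelar Menendez, Liu and Dai (2026) rank large language models with a contextual BTL model, in which each model has its own intercept and its own slopes in the prompt covariates. They establish coverage of the resulting prompt-specific rank confidence sets and interpret the output as a partial order. At a fixed prompt their preference model is an ordinary BTL model, so one might expect its uncertainty to have the classical structure. The estimator, however, pools comparisons made at different prompts.

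This paper asks *which covariance matrices, and which partial orders, that procedure can produce at one prompt*. We make three contributions.

- We determine, with the sharp leading constant, how many models and covariates are needed before every covariance matrix occurs. We also show that two binary prompt tags suffice when the number of models is unrestricted.
- We characterize the reportable partial orders as the sphere orders. We also give a six-model rule that classical leaderboards must obey and that one covariate can break.
- We show that additional wins for one model, all recorded at the prompt of interest, can turn any fully resolved ranking into any other in which that model is above its opponent.

Section 2 sets up the question and gives a small example. Section 3 describes the construction of designs, and Section 4 states the results. Sections 5–7 discuss implications, earlier work and open problems. All proofs are in the Appendix.

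## 2 Problem Formulation

### 2.1 Contextual Model and Comparison Designs

There are $N$ models with utilities $\theta_i(x)=\beta_{0i}+x^\top\beta_i$, where $x\in\mathbb R^d$. At prompt $x$, model $i$ beats model $j$ with probability $\sigma(\theta_i(x)-\theta_j(x))$, where $\sigma$ is the logistic function. Outcomes are independent. The case $d=0$ is the classical model.

The leaderboard displays models $1,\dots,M$, with $2\le M\le N$, at a target prompt. After translating the covariates, the target is $x=0$. We use model $M$ as the reference and write
$$b_i=(u_i,\gamma_i)=(\beta_{0i}-\beta_{0M},\ \beta_i-\beta_M)\in\mathbb R^{d+1},\qquad b_M=0 .$$
The parameter $b=(b_i)_{i\ne M}$ has dimension $D=(d+1)(N-1)$. The displayed utilities form the vector $u=(u_1,\dots,u_n)$, where $n=M-1$.

A *design* is a finite list of *cells* $(i_l,j_l,x_l)$ with positive frequencies $\pi_l$ summing to one. Out of $L$ comparisons, $L\pi_l+O(1)$ are between $i_l$ and $j_l$ at prompt $x_l$. The Fisher information at the true parameter $b^*$ is the quadratic form
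$$F(b)=\sum_l\omega_l\,\varphi_l(b)^2,\qquad \varphi_l(b)=(1,x_l^\top)(b_{i_l}-b_{j_l}),\qquad \omega_l=\pi_l\,\sigma'(\varphi_l(b^*)).\tag{1}$$
We identify quadratic forms with their matrices. We consider only identifiable designs, meaning that $F$ is positive definite.

### 2.2 Attainable Covariances

The maximum likelihood estimator satisfies $\sqrt L(\hat u-u^*)\to\mathcal N(0,\Sigma)$ in distribution, where $\Sigma$ is the $u$-block of $F^{-1}$. Equivalently, $\Sigma$ is the inverse of the *precision*
$$Q(u)=\min\{F(b): b\text{ has displayed utilities }u\}.\tag{2}$$
Whatever $b^*$ is, the frequencies can be chosen to give any positive weights $\omega_l$ up to a common factor. That factor only rescales the sample size, so we treat the weights as free.

**Definition 1.** A matrix $\Sigma$ is *attainable* if it arises from (1) and (2) for some cells and positive weights. The triple $(M,N,d)$ is *universal* if every positive definite $n\times n$ matrix is attainable.

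### 2.3 Reported Partial Orders

Let $\hat V$ be the estimated covariance of $\hat u$, and let $\widehat{se}_{ij}$ be the resulting standard error of $\hat u_i-\hat u_j$. Let $\hat t$ be the $(1-\alpha)$ quantile of $\max_{i\ne j}|\xi_i-\xi_j|/\widehat{se}_{ij}$, where $\xi\sim\mathcal N(0,\hat V)$ and $\xi_M=0$. The *reported order* on $[M]$ is
$$i\succ j\quad\Longleftrightarrow\quad \hat u_i-\hat u_j>\hat t\,\widehat{se}_{ij}.\tag{3}$$
These are the pairs resolved by the symmetric simultaneous intervals of Avelar Menendez et al. (2026). Their rank confidence sets are obtained by counting the models above and below each model in (3).

We compute $\hat V$ from the inverse observed information, whereas they use a bootstrap. Only Theorem 4 depends on this choice. The other results about (3) need only that $\hat V$ be positive definite and, for asymptotic statements, consistent.

### 2.4 Illustrative Example: Three Models and Prompt Length

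Let $N=M=3$, and let $x$ be centered prompt length. Compare models 1 and 3 at $x=1$, and models 2 and 3 at $x=-1$, each with weight 8. Compare models 1 and 2 at $x=\pm4$, each with weight 1. Then
$$F=8(u_1+\gamma_1)^2+8(u_2-\gamma_2)^2+2(u_1-u_2)^2+32(\gamma_1-\gamma_2)^2 .$$
Minimizing over the slopes gives
$$Q=\tfrac{32}{9}(u_1+u_2)^2+2(u_1-u_2)^2,\qquad \Sigma=\frac1{128}\begin{pmatrix}25&-7\\-7&25\end{pmatrix}.$$
The three pairwise variances are proportional to $25$, $25$ and $64$, which violates the triangle inequality. Because the covariance is negative, an extra win of model 3 over model 1 at the target prompt moves model 3 *down* relative to model 2, to first order.

## 3 Methodology

A very heavily weighted cell acts in (2) as a linear constraint. We use such constraints to make the nuisance parameters compute a prescribed linear function of $u$.

### 3.1 Designs as Circuits

A *constraint* is an equation $z^\top(b_i-b_j)=0$ with $z\in\mathbb R^{d+1}\setminus\{0\}$. Allowing vectors $z$ other than $(1,x^\top)^\top$ loses nothing (Lemma 1). A *circuit* is a finite set of constraints with exactly one solution $b(u)$ for each $u$. It *computes* the $n\times n$ matrix $A$ if $n$ specified coordinates of $b(u)$, its outputs, equal $Au$.

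Giving the constraints a large weight and the outputs weight one yields a precision close to $A^\top A$. Comparisons at the target prompt then remove the remaining error (Lemma 2). By the Cholesky factorization, it is enough to approximate triangular matrices $A$.

### 3.2 Banks and Instructions

Select $g\ge2$ disjoint groups of $w$ coordinates of $\mathbb R^{d+1}$, called *banks*. Let $v_k(i)\in\mathbb R^w$ be bank $k$ of $b_i$. An *instruction* writing bank $k$ of model $j$ from model $i$ is the set of $w$ constraints
$$v_k(j)=v_k(i)+\sum_{k'\ne k}C_{k'}\bigl(v_{k'}(j)-v_{k'}(i)\bigr),\tag{4}$$
where the $C_{k'}$ are $w\times w$ matrices. With all $C_{k'}=0$ it copies a bank. With $i=M$ it sets one bank of $j$ to a linear function of the others.

A vector is *stored* if some bank holds it; the zero vector is stored in the reference model. A model other than the reference is *fresh* if none of its banks is in use.

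### 3.3 The Grid Construction

Performing one arithmetic operation at a time uses too many models to give the sharp constant. Nearly every coefficient in (4) has to encode an independent entry of $A$.

To achieve this, we place $q^2$ models at the points of the plane over $\mathbb F_q$ and copy bank $k$ along the lines of slope $k$. We then perturb every copy by matrices of order $\varepsilon$. Each line meets every line of another slope exactly once. Hence, to first order, it collects an arbitrary linear combination of the differences between the signals on those lines, with no repetition. Subtracting its own signal and dividing by $\varepsilon$ extracts that combination (Lemma 4).

## 4 Theoretical Guarantees

### 4.1 The Universality Threshold

**Theorem 1.**

(a) *If*
$$(N-1)\,d(d+1)<\tfrac12(M-1)(M-2),$$
*then $(M,N,d)$ is not universal. In fact, for every $C\ge1$ there is a positive definite $\Sigma$ such that no attainable $\Sigma'$ satisfies $\Sigma\preceq\Sigma'\preceq C\Sigma$.*

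(b) *For every $\eta>0$ there is $M_0$ such that $(M,N,d)$ is universal whenever $N\ge M\ge M_0$ and*
$$N\,d(d+1)\ge\left(\tfrac12+\eta\right)M^2 .$$
*All prompts can be placed in any given neighborhood of the target.*

When $N=M$, the least universal $d$ is therefore $(1+o(1))\sqrt{M/2}$. When $d=1$, the least universal $N$ is $(\frac14+o(1))M^2$.

Part (a) does not follow from counting the parameters of a design, since the attainable set has nonempty interior even for $d=0$. The proof instead shows that the eigenvectors of a very ill-conditioned covariance are essentially determined by the prompts of just $D$ cells.

Prompts are often described by category indicators. Two of these are already enough.

**Theorem 2.** *Every positive definite $\Sigma$ is attainable, for some $N$, with $d=2$ and all prompts in $\{0,1\}^2$. If $M\ge3$, no single $N$ works for all $\Sigma$ when the prompts are confined to a fixed finite set.*

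With one binary tag, $F$ separates into a form in the $\theta_i(0)$ and a form in the $\theta_i(1)$, so only classical covariances occur. Theorem 2 is thus a consequence of assuming that two tags act additively.

Covariances of low rank can be approached with few covariates and no undisplayed models.

**Proposition 1.** *If $N=M$, every positive semidefinite $n\times n$ matrix of rank at most $d$ is a limit of attainable matrices.*

Combined with the lemma of Johnson and Lindenstrauss (1984), this shows that $d=O(\varepsilon^{-2}\log M)$ covariates reproduce the pairwise standard errors of any covariance within a factor $1\pm\varepsilon$. The threshold of Theorem 1 concerns the full matrix, and hence all contrasts.

### 4.2 Reportable Partial Orders

A partial order $P$ on $[M]$ is a *sphere order* if there are distinct closed balls $B_1,\dots,B_M$ in some Euclidean space such that $i$ is above $j$ exactly when $B_j\subsetneq B_i$.

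**Theorem 3.**

(a) *For all $N$, $d$ and $\alpha$, and all data for which the estimator exists, the reported order is a sphere order.*

(b) *Let $P$ be a sphere order on $[M]$, and consider any one of the following settings:*

- *$(M,N,d)$ is universal;*
- *prompts lie in $\{0,1\}^2$ and $N$ is suitably chosen;*
- *$N=M$ and $P$ has a representation by balls in $\mathbb R^d$.*

*Then there is a design with the following property. For each $\alpha\in(0,1)$ there is $h\in\mathbb R^D$ such that, under $b^*=h/\sqrt L$, all relations of $P$ are true and*
$$\liminf_{L\to\infty}\mathbb P(\text{the reported order is }P)>0 .$$
*This limit inferior tends to one as $\alpha\to0$.*

Felsner, Fishburn and Trotter (1999) proved that $[k]^3$, ordered coordinatewise, is not a sphere order for large $k$. No choice of covariates, design or data can therefore make (3) equal to that order.

Without covariates there are much smaller obstructions.

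**Theorem 4.** *Let $d=0$, and let $N$ and the data be arbitrary, provided the estimator exists. Suppose that six displayed models satisfy*
$$i_1\prec i_2\prec i_3,\qquad j_0\prec j_1\prec j_2,\qquad i_1\prec j_1,\qquad i_2\prec j_2,$$
*and that $\hat u_{j_k}\le\hat u_{i_{k+1}}$ for $k=0,1,2$. Then $j_0\prec i_3$.*

*Consequently, the reported order never contains the coordinatewise order on $[6]^2$ as an induced suborder.*

The intervals $[-r,c]$, for $(r,c)\in[6]^2$, represent this grid by one-dimensional balls. By Theorem 3(b), it is reportable with $N=M=36$ and a single covariate.

### 4.3 The Effect of Additional Wins

**Proposition 2.** *Let $N=M$, $d=1$ and $\alpha,\delta\in(0,1)$. Let $P$ and $P'$ be total orders on $[M]$, with $i$ above $j$ in $P'$. There are a design, a vector $h$ and a constant $c>0$ such that $P$ is the true ranking under $b^*=h/\sqrt L$ and, for all large $L$, the following holds with probability at least $1-\delta$.*

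*The reported order is $P$, and it becomes $P'$ after $\lfloor c\sqrt L\rfloor$ wins of $i$ over $j$ at the target prompt are appended to the data.*

All rank confidence sets are singletons both before and after. In particular, the set for model $i$ can change from $\{1\}$ to $\{M-1\}$ solely because it won more often.

This cannot happen for $d=0$. There, the derivative of the fitted utilities with respect to the number of such wins is a positive multiple of the potential of a unit current from $i$ to $j$, and that potential is largest at $i$.

## 5 Decision Implications

Above the threshold, the form of the contextual BTL model gives no information about the covariance at a prompt. Any bound on the Gaussian critical value that is claimed for all designs must hold for all nondegenerate Gaussian vectors.

Coverage also does not imply that a leaderboard responds sensibly to votes. Proposition 2 is consistent with the coverage theorems of Avelar Menendez et al. (2026), since the appended wins are not drawn from the model. It matters to an operator who faces selective or strategic voting.

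Our designs are highly unbalanced and give different pairs different prompts. We do not claim that existing arenas resemble them. Indeed, there is a simple safeguard. Suppose that pairs are drawn independently of prompts and that all compared utility gaps are at most $B$ in absolute value. Then
$$\sigma'(B)\,\mathcal L\otimes\Gamma\ \preceq\ F\ \preceq\ \tfrac14\,\mathcal L\otimes\Gamma,$$
where $\mathcal L$ is the grounded Laplacian of the pair frequencies and $\Gamma$ is the second moment matrix of $(1,x^\top)^\top$. Hence $\Sigma$ is within a factor $\cosh^2(B/2)$ of a classical covariance.

## 6 Related Work

**Rank inference and partial orders.** Mogstad et al. (2024) build rank confidence sets from simultaneous intervals for differences. Avelar Menendez et al. (2026) extend this to prompt-dependent utilities, and Li, Simchi-Levi and Sun (2026) treat task-specific rankings. These papers study coverage. The closest structural work is that of Rising (2021), who analyzes the interval order generated by the separate confidence intervals of Klein, Wright and Wieczorek (2020). Sphere orders were studied by Brightwell and Winkler (1989), and the existence of finite orders that are not sphere orders is due to Felsner et al. (1999). We know of no earlier connection between sphere orders and rank inference.

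**Networks with prescribed response.** The metric property of effective resistance is proved in Klein and Randić (1993), and the preservation of Laplacians under elimination of nodes is surveyed by Dörfler and Bullo (2013). The form (1) is a matrix-weighted Laplacian of the kind used by Barooah and Hespanha (2007).

The nearest precedent for our covariance results comes from elasticity. Camar-Eddine and Seppecher (2003) and Guevara Vasquez, Milton and Onofrei (2011) show that spring networks with enough interior nodes realize every balanced positive semidefinite response. Universality with unlimited undisplayed models is the analogue of their theorem. Their constructions superpose rank-one networks and do not aim to minimize size. Theorem 1 supplies matching upper and lower bounds in our setting, including the case with no interior nodes.

Two of our tools are borrowed. Extracting a first-order term by dividing by $\varepsilon$ is the device of approximate algorithms (Bini et al., 1979). The greedy selection in the lower bound is the column pivoting of Businger and Golub (1965).

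**Monotonicity in preference learning.** Fageot et al. (2024) prove monotonicity for generalized Bradley–Terry models. Fageot et al. (2025) show that it can fail for linear models with embeddings and give sufficient conditions for it to hold. Failure of monotonicity is therefore not new. Proposition 2 shows how far it goes with one covariate, when the new votes and the certified ranking concern the same prompt.

## 7 Conclusion and Discussion

Pooling comparisons across prompts removes every structural constraint on the covariance of a BTL leaderboard once $Nd(d+1)$ passes $M^2/2$, to leading order. The only constraint that remains on the reported order is the Euclidean geometry of standard errors.

Several questions are left open. Theorem 1 does not give the exact threshold for each finite $M$. Its lower bound concerns covariances, and we do not know whether a bounded number of covariates produces every sphere order when $N=M$. It would also be useful to know how much imbalance a design needs in order to attain a given covariance.

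## Appendix: Proofs

### A.1 Proof of Theorem 1

#### A.1.1 Main Proof of Part (a)

Suppose there is $C$ such that every positive definite $\Sigma$ admits an attainable $\Sigma'$ with $\Sigma\preceq\Sigma'\preceq C\Sigma$. We show that $dD\ge n(n-1)/2$, which contradicts the hypothesis.

*Step 1: reduction to $D$ cells.* Let $F$ be a form (1) that gives $\Sigma'$. By Carathéodory's theorem for cones, we may write $F$ using at most $D^2$ of its cells. Among the weighted forms $\sqrt{\omega_l}\,\varphi_l$, choose $D$ whose determinant has the largest absolute value, and let $F_0$ be the sum of their squares.

By Cramer's rule, every weighted form is a combination of the chosen ones with coefficients in $[-1,1]$. Its square is therefore at most $DF_0$. Thus $F_0\preceq F\preceq D^3F_0$, and the covariance $\Sigma_0$ given by $F_0$ satisfies
$$\Sigma\preceq\Sigma_0\preceq CD^3\,\Sigma .\tag{5}$$

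Let $X$ be the invertible $D\times D$ matrix whose rows are the chosen $\varphi_l$, and write $u=Tb$. If $c_1,\dots,c_D\in\mathbb R^n$ are the columns of $TX^{-1}$, then
$$\Sigma_0=\sum_{l=1}^D\omega_l^{-1}c_lc_l^\top .$$
Once the $D$ pairs of models are fixed, the $c_l$ are rational functions of the $dD$ prompt coordinates. They do not depend on the weights.

*Step 2: a small set of flags.* Represent each complete flag $V_1\subset\dots\subset V_n=\mathbb R^n$ by its orthogonal projections. The flags form a real algebraic manifold of dimension $n(n-1)/2$. Let $\mathcal G$ consist of the flags with $V_r=\operatorname{span}(c_{l_1},\dots,c_{l_r})$. Here we range over all choices of $D$ pairs, all prompts making $X$ invertible, and all indices making $c_{l_1},\dots,c_{l_n}$ independent.

The set $\mathcal G$ is a finite union of images of semialgebraic subsets of $\mathbb R^{dD}$ under semialgebraic maps. Taking such images, finite unions and closures does not increase dimension (Bochnak, Coste and Roy, 1998, Section 2.8). So the closure of $\mathcal G$ has dimension at most $dD$. It remains to show that $\mathcal G$ is dense.

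*Step 3: density.* Fix an orthonormal basis $f_1,\dots,f_n$ and apply Step 1 to
$$\Sigma=\sum_{r=1}^n\tau^{2r}f_rf_r^\top,\qquad \tau\downarrow0 .$$
By (5), the $r$th largest eigenvalue $\lambda_r$ of $\Sigma_0$ lies in $[\tau^{2r},CD^3\tau^{2r}]$.

Put $a_l=\omega_l^{-1/2}c_l$ and $V_0=\{0\}$. For $r=1,\dots,n$, choose $a_{l_r}$ at maximal distance $\rho_r$ from $V_{r-1}$, and let $V_r=V_{r-1}+\mathbb Ra_{l_r}$. This flag belongs to $\mathcal G$. Let $\Pi_r$ be the projection onto $V_r^\perp$. For $0\le r<n$, the Courant–Fischer theorem and the choice of $l_{r+1}$ give
$$\lambda_{r+1}\le\operatorname{tr}(\Pi_r\Sigma_0)=\sum_l\|\Pi_ra_l\|^2\le D\rho_{r+1}^2 .\tag{6}$$

The product $\rho_1^2\cdots\rho_r^2$ is the Gram determinant of $a_{l_1},\dots,a_{l_r}$. It equals the product of the nonzero eigenvalues of $\sum_{k\le r}a_{l_k}a_{l_k}^\top\preceq\Sigma_0$, so it is at most $\lambda_1\cdots\lambda_r$. Applying (6) to its first $r-1$ factors gives $\rho_r^2\le D^{r-1}\lambda_r=O(\tau^{2r})$.

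For $k\le r<n$ we now have
$$\tau^{2k}\|\Pi_rf_k\|^2\le\operatorname{tr}(\Pi_r\Sigma)\le\operatorname{tr}(\Pi_r\Sigma_0)=O(\tau^{2r+2}).$$
Hence $\|\Pi_rf_k\|=O(\tau)$, and $V_r\to\operatorname{span}(f_1,\dots,f_r)$ for each $r$. The basis was arbitrary, so $\mathcal G$ is dense. ∎

#### A.1.2 Main Proof of Part (b)

We may assume $\eta\le1$. By Lemmas 1 and 2 and the Cholesky factorization, it suffices to approximate each invertible upper triangular $A$ by matrices computed by circuits. In the circuits below, every nuisance coordinate that is not otherwise written is constrained to be zero.

Suppose that $u$, padded with zeros, is stored as $m=\lceil n/w\rceil$ vectors of $\mathbb R^w$. View $A$, also padded, as an $m\times m$ array of $w\times w$ blocks. Cut the array into tiles of $gq$ block rows and $(g-1)(q-1)$ block columns, padding the last tiles with zeros. Both sides of a tile are at most $gq$, so the tiles that meet the upper triangle lie in a right triangle with legs $m+3gq$.

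Start with a zero total for each block row and apply Lemma 4 once for each of these tiles. The resulting circuit computes $A+O(\varepsilon)$. Comparing areas, the number of fresh models it uses is at most
$$W=\frac{(m+3gq)^2}{2\,gq\,(g-1)(q-1)}\,(q^2+20gq)=\frac{(m+3gq)^2}{2g(g-1)}\cdot\frac{q+20g}{q-1}.\tag{7}$$
It remains to store $u$ and to check that $W$ fresh models are available.

*Large $d$.* Choose $g$, then a prime $q>g$, then an integer $w_0\ge6/\eta$, such that
$$\frac{(g+1)^2}{g(g-1)}\cdot\frac{q+20g}{q-1}\cdot\Bigl(1+\frac1{w_0}\Bigr)^2\le1+\frac\eta2 .$$
Let $d_0=(g+1)w_0$ and suppose $d\ge d_0$. If $d>2\sqrt M$, we use only $\lfloor2\sqrt M\rfloor$ covariates; for large $M$ the hypothesis still holds because $N\ge M$. So we may assume $d\le2\sqrt M$.

Set $w=\lfloor d/(g+1)\rfloor\ge w_0$. Among the slope coordinates take $g$ banks and one further group of $w$ *loading coordinates*. For each block $u_{i_1},\dots,u_{i_w}$ of $u$, impose the following constraints:

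1. For each $k$, the $k$th loading coordinate of model $i_k$ equals $u_{i_k}$.
2. For each $k\ge2$, the $k$th loading coordinates of $i_1$ and $i_k$ are equal.
3. Bank 1 of $i_1$ equals the vector of loading coordinates of $i_1$.

Missing entries of the last block are set to zero. This stores $u$ and uses the banks of only $m$ models. The other $N-1-m$ non-reference models are fresh, whether displayed or not.

Since $w\le2\sqrt M$, we have $m+3gq\le(1+o(1))M/w$ uniformly. Also $d+1\le(g+1)(w+1)$. For large $M$, (7) therefore gives $Wd(d+1)\le(1+\eta)M^2/2$. By the hypothesis,
$$W\le\frac{1+\eta}{1+2\eta}\,N\le\Bigl(1-\frac\eta3\Bigr)N .$$
Finally, $1+m\le2+N/w_0\le\eta N/3$ for large $M$. Hence $W\le N-1-m$.

*Bounded $d$.* Suppose $1\le d<d_0$. Take $w=1$ and $g=d+1$, so that every coordinate is a bank. Then $u$ is already stored, $m=n$, and the $N-M$ undisplayed models are fresh. Fix a prime $q>d_0$ with $(q+20d_0)/(q-1)\le1+\eta$. By (7), for large $M$,
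$$(M+W)\,d(d+1)\le\tfrac12(1+\eta)M^2+O_\eta(M)\le Nd(d+1).$$
Hence $W\le N-M$. ∎

#### A.1.3 Auxiliary Lemmas

**Lemma 1.** *Let $F(b)=\sum_l\omega_l\{z_l^\top(b_{i_l}-b_{j_l})\}^2$ be positive definite, with $\omega_l>0$ and $z_l\ne0$. Its precision (2) is the precision of a design whose prompts lie in any given neighborhood of $0$.*

*Proof.* Write $z_l=(z_{l0},z_l')$ with $z_l'\in\mathbb R^d$. Choose $a\in\mathbb R^d$ such that $\kappa_l=z_{l0}+a^\top z_l'\ne0$ for all $l$. This is possible because each $\kappa_l$ is a nonzero affine function of $a$.

For $\delta>0$, substitute $\gamma_i=u_ia+\delta\tilde\gamma_i$ for every model. This invertible change of variables leaves $u$ unchanged, and
$$z_l^\top b_i=\kappa_l\,(u_i+x_l^\top\tilde\gamma_i),\qquad x_l=\delta z_l'/\kappa_l .$$
So $F$ takes the form (1) with weights $\omega_l\kappa_l^2$. Now take $\delta$ small. ∎

**Lemma 2.** *Consider a family of circuits computing invertible matrices $A$, such that the positive multiples of the matrices $A^\top A$ are dense in the positive definite cone. Then every positive definite $Q$ is the precision of a positive definite form $F$. This form is a positive combination of the squared constraints and outputs of one circuit in the family, together with cells at the target prompt.*

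*Proof.* For a circuit computing $A$, let $F_\lambda$ be the sum of its squared outputs plus $\lambda>0$ times the sum of its squared constraints. If $F_\lambda(b)=0$, then $b=b(u)$ and $Au=0$, so $b=0$. Thus $F_\lambda$ is positive definite.

Taking $b=b(u)$ in (2) gives $Q_\lambda(u)\le\|Au\|^2$. The minimizer in (2) therefore violates the constraints by $O(\lambda^{-1/2})$. By uniqueness of $b(u)$, it converges to $b(u)$ as $\lambda\to\infty$. Hence $Q_\lambda\to A^\top A$, and the positive multiples of the precisions $Q_\lambda$ are dense.

A cell $(i,j,0)$ with $i,j\in[M]$ and weight $\omega$ adds $\omega(u_i-u_j)^2$ to the precision. These $\binom M2$ squares are a basis of the quadratic forms on $\mathbb R^n$. Their combinations with strictly positive coefficients form an open cone $K$ with $0$ in its closure. So $Q-K$ meets the positive definite cone in a nonempty open set, which contains a positive multiple $Q'$ of some $Q_\lambda$. Adding the cells that represent $Q-Q'\in K$ gives $Q$ exactly. ∎

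**Lemma 3 (gates).** *Given stored vectors $y,y'$, a $w\times w$ matrix $C$ and $k\in[g]$, one can store $y+Cy'$ in bank $k$ of some model using at most five fresh models.*

*Proof.* One fresh model moves a stored vector to any desired bank: copy the vector, and then apply (4) with $i=M$. Move $y$ to bank 1 and $y'$ to bank 2, and copy both into a third fresh model $i$. In a fourth model $j$, impose $v_2(j)=0$ and
$$v_1(j)=v_1(i)-C\bigl(v_2(j)-v_2(i)\bigr).$$
Then $v_1(j)=y+Cy'$. A fifth model moves this vector to bank $k$. ∎

**Lemma 4 (grids).** *Let $q>g$ be prime. Suppose that $(g-1)(q-1)$ data vectors and $gq$ totals are stored. For each total, prescribe a linear map from the data vectors to $\mathbb R^w$.*

*For every small $\varepsilon>0$ there are instructions, writing at most $q^2+20gq$ fresh models and having a unique solution, which store each total plus the value of its map. The coefficients of the maps are realized with error $O(\varepsilon)$.*

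*Proof.* Label the data vectors $y_{k,c}$, with $1\le k<g$ and $c\in\mathbb F_q\setminus\{0\}$. Define
$$y_{k,0}=0\quad(k\in[g]),\qquad y_{g,c}=\sum_{k<g}y_{k,c}\quad(c\ne0).$$
At most $2gq$ gates store every $y_{k,c}$ in bank $k$ of some model.

Index $q^2$ fresh models by $\mathbb F_q^2$. For $k\in[g]$ and $c\in\mathbb F_q$, the line $(k,c)$ consists of the points $p_s=(s,c+ks)$ for $s=0,\dots,q-1$. Copy $y_{k,c}$ into bank $k$ of $p_0$. For $s\ge1$, write bank $k$ of $p_s$ from $p_{s-1}$ by (4), with matrices $\varepsilon C_{k,c,s,k'}$.

Each bank of each grid model is written exactly once, so this is a square linear system in the grid banks. At $\varepsilon=0$ it has a unique solution, in which bank $k'$ of the point $(s,s')$ holds $y_{k',\,s'-k's}$. For small $\varepsilon$ the solution remains unique, and its coefficients change by $O(\varepsilon)$. Summing (4) along the line $(k,c)$ gives
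$$\frac{v_k(p_{q-1})-y_{k,c}}{\varepsilon}=\sum_{k'\ne k}\sum_{s=1}^{q-1}C_{k,c,s,k'}\Bigl(y_{k',\,c+(k-k')s}-y_{k',\,c+(k-k')(s-1)}\Bigr)+O(\varepsilon).\tag{8}$$

Fix $k'\ne k$. Since $k-k'$ is nonzero modulo $q$, the index $c+(k-k')s$ visits every element of $\mathbb F_q$ as $s$ runs from $0$ to $q-1$. By telescoping, and because $y_{k',0}=0$, every $y_{k',c'}$ is an integer combination of the differences in (8). If $k<g$, the same is true of
$$y_{k,c'}=y_{g,c'}-\sum_{k'<g,\;k'\ne k}y_{k',c'} .$$
So every data vector is such a combination, and the matrices can be chosen to make the double sum in (8) any prescribed linear map of the data. Different lines use different matrices, so the $gq$ maps can be chosen independently.

For each line, one gate forms the numerator in (8), and a second adds $\varepsilon^{-1}$ times it to the corresponding total. In all we use at most $4gq$ gates, hence at most $20gq$ models outside the grid. ∎

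### A.2 Proof of Theorem 2

Describe model $i$ by the three coordinates
$$y_0(i)=u_i,\qquad y_1(i)=u_i+\gamma_{i1},\qquad y_2(i)=u_i+\gamma_{i2}.$$
Constraints at the prompts $(0,0)$, $(1,0)$ and $(0,1)$ copy one of these coordinates between two models. Copying from the reference sets the coordinate to zero. The constraint against the reference at $(1,1)$ reads $y_0(i)=y_1(i)+y_2(i)$. In a new model, we may therefore copy any two coordinates and let this relation determine the third.

If one of the copied coordinates is zero, this moves a value from position 0 to position 1 or 2, or back. In general it forms a sum $y_0=y_1+y_2$ or a difference $y_1=y_0-y_2$. Hence every integer matrix $A$ is computed by a circuit that uses only these four prompts and has its outputs in position 0. Such outputs are cells against the reference at the target prompt.

Positive multiples of $A^\top A$, for nonsingular integer matrices $A$, are dense in the positive definite cone. The proof of Lemma 2 does not require the circuits to have the same $N$, so the first claim follows.

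For the second claim, note that Step 1 of Section A.1.1 introduces no new prompts. If $N$ is fixed and prompts lie in a finite set, we may therefore restrict $\mathcal G$ to a finite set of flags. Universality would make this set dense by Step 3, which is impossible for $n\ge2$. ∎

### A.3 Proof of Proposition 1

Write the given matrix as $(a_i^\top a_j)_{i,j\le n}$ with $a_i\in\mathbb R^d$, and let
$$F_\lambda=\|\gamma_1\|^2+\lambda\sum_{i=2}^n\|\gamma_i-\gamma_1\|^2+\lambda\sum_{i=1}^n(u_i-a_i^\top\gamma_i)^2 .$$
This is a weighted sum of squares of $D$ linearly independent forms, all of the type allowed in Lemma 1. Under $\mathcal N(0,F_\lambda^{-1})$, the vector $\gamma_1$ is standard normal and the remaining forms have variance $1/\lambda$. Thus $u_i-a_i^\top\gamma_1\to0$ in mean square, and $\operatorname{Cov}(u_i,u_j)\to a_i^\top a_j$ as $\lambda\to\infty$. ∎

### A.4 Proof of Theorem 3

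#### A.4.1 Main Proof

The ball with center $a_i$ and radius $r_i$ contains the ball with center $a_j$ and radius $r_j$ exactly when $r_i-r_j\ge\|a_i-a_j\|$.

(a) Since $\hat V$ is positive definite, it is the Gram matrix of independent vectors $a_1,\dots,a_n$. With $a_M=0$, we have $\widehat{se}_{ij}=\|a_i-a_j\|>0$ for $i\ne j$. Give model $i$ the ball with center $(1+\varepsilon)\hat t\,a_i$ and radius $R+\hat u_i$, where $R$ makes all radii positive. For small $\varepsilon>0$, containment of these balls is exactly (3).

(b) Take a representation of $P$ with $a_M=0$. After shrinking the centers slightly, we have for all $i\ne j$
$$r_i-r_j>\|a_i-a_j\|\ \text{ if } i\text{ is above }j,\qquad r_i-r_j<\|a_i-a_j\|\ \text{ otherwise}.\tag{9}$$
In each of the three settings, the Gram matrix of $a_1,\dots,a_n$ is a limit of attainable matrices. This follows from universality, Theorem 2 and Proposition 1, respectively.

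So there is an attainable $\Sigma$ for which (9) holds with $\|a_i-a_j\|$ replaced by the standard deviation $s_{ij}$ of $\xi_i-\xi_j$, where $\xi\sim\mathcal N(0,\Sigma)$ and $\xi_M=0$. Rescaling $\Sigma$ and the radii, we may assume that its weights are $\omega_l=\pi_l/4$ for frequencies $\pi_l$. Let
$$\mu=\min_{i\ne j}|r_i-r_j-s_{ij}|>0,$$
and let $t_\alpha$ be the critical value associated with $\Sigma$.

Choose $h$ with displayed utilities $t_\alpha(r_i-r_M)$. All relations of $P$ are then true. By Lemma 5 with $c=0$, jointly over all pairs,
$$\frac{\sqrt L}{t_\alpha}\bigl(\hat u_i-\hat u_j-\hat t\,\widehat{se}_{ij}\bigr)\ \xrightarrow{d}\ r_i-r_j-s_{ij}+\frac{\xi_i-\xi_j}{t_\alpha}.$$
By the portmanteau theorem, the limit inferior in the statement is at least $\mathbb P(\max_{i,j}|\xi_i-\xi_j|<\mu t_\alpha)$. This probability is positive. It tends to one as $\alpha\to0$, because $t_\alpha\to\infty$. ∎

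#### A.4.2 Auxiliary Lemma

**Lemma 5.** *Fix a design, and let $F$ and $\Sigma$ correspond to the weights $\pi_l/4$. Let $b^*=h/\sqrt L$, where $h$ has displayed utilities $h_u$. Append $\lfloor c\sqrt L\rfloor$ wins of $i$ over $j$ at the target prompt, where $c\ge0$ and $i,j\in[M]$. Then, with the convention $e_M=0$,*
$$\sqrt L\,\hat u\ \xrightarrow{d}\ \mathcal N\Bigl(h_u+\tfrac c2\,\Sigma(e_i-e_j),\ \Sigma\Bigr),$$
*while $L\hat V\to\Sigma$ and $\hat t\to t_\alpha$ in probability.*

*Proof.* Suppose cell $l$ has $L_l$ comparisons, of which $i_l$ wins $S_l$. The variables $Z_l=(S_l-L_l/2)/\sqrt L$ are independent and converge in distribution to $\mathcal N(\pi_l\varphi_l(h)/4,\ \pi_l/4)$.

We use the expansion $\log(1+e^z)=\log2+z/2+z^2/8+O(z^4)$. For fixed $b$, the negative log-likelihood at $b/\sqrt L$, minus its value at zero, is
$$\tfrac12F(b)-\sum_lZ_l\varphi_l(b)-\tfrac c2(u_i-u_j)+o(1).$$
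The coefficient vector of $\sum_lZ_l\varphi_l$ converges in distribution to $\mathcal N(Fh,F)$.

If convex random functions equal $\frac12b^\top Fb-b^\top U_L+o_P(1)$ pointwise, with $F$ positive definite and $U_L$ tight, then their minimizers equal $F^{-1}U_L+o_P(1)$ (Hjort and Pollard, 1993). This gives the first claim.

Since $\hat b\to0$ in probability and only $O(\sqrt L)$ observations are appended, the observed information divided by $L$ converges to $F$. Finally, the critical value is a continuous, scale-invariant function of the positive definite covariance. ∎

### A.5 Proof of Theorem 4

For $d=0$, the observed information is the grounded Laplacian of a connected weighted graph. So $\widehat{se}_{ij}^{\,2}$ is an effective resistance, and it satisfies the triangle inequality (Klein and Randić, 1993).

Put $\ell_k=\hat u_{j_k}-\hat u_{i_k}>0$ for $k=1,2$, and let $\ell=\min(\ell_1,\ell_2)$. The hypotheses give
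$$\hat u_{j_k}-\hat u_{j_{k-1}}\ge\ell_k,\qquad \hat u_{i_{k+1}}-\hat u_{i_k}\ge\ell_k\qquad(k=1,2).$$
If $\ell=\ell_1$, follow the path $j_0,j_1,i_1,i_2,i_3$. Otherwise follow $j_0,j_1,j_2,i_2,i_3$. In either case consecutive models are resolved. The path has one downward step of size $\ell$ and three upward steps of sizes $U_1,U_2,U_3\ge\ell$. By (3) and the triangle inequality,
$$\hat t^{\,2}\,\widehat{se}_{j_0i_3}^{\,2}<U_1^2+U_2^2+U_3^2+\ell^2\le(U_1+U_2+U_3-\ell)^2 .$$
The last step holds because the difference of its two sides is
$$2\bigl\{U_1(U_2-\ell)+U_2(U_3-\ell)+U_3(U_1-\ell)\bigr\}\ge0 .$$
Since $\hat u_{i_3}-\hat u_{j_0}=U_1+U_2+U_3-\ell>0$, we conclude that $j_0\prec i_3$.

Now suppose that the reported order induces $[6]^2$ on some 36 models. Each of the 25 pairs $(r,c)\in[5]^2$ satisfies $\hat u_{(r,c+1)}\le\hat u_{(r+1,c)}$ or the reverse inequality. After transposing the grid if necessary, at least 13 satisfy the first. Three of these share the same $c$; call their first coordinates $r_0<r_1<r_2$. Set
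$$j_k=(r_k,c+1)\quad(k=0,1,2),\qquad i_1=(r_1,c),\quad i_2=(r_2,c),\quad i_3=(r_2+1,c).$$
The required order relations hold in the grid, and $\hat u_{j_k}\le\hat u_{(r_k+1,c)}\le\hat u_{i_{k+1}}$ for $k=0,1,2$. Hence $j_0\prec i_3$. But these two elements are incomparable in the grid, a contradiction. ∎

### A.6 Proof of Proposition 2

Choose real numbers $a_1,\dots,a_M$ that are strictly ordered as in $P'$, with $a_M=0$. Let $a=(a_1,\dots,a_n)^\top$. Then
$$aa^\top(e_i-e_j)=(a_i-a_j)\,a,\qquad a_i-a_j>0 .$$
By Proposition 1, there is an attainable $\Sigma$ so close to $aa^\top$ that $\Sigma(e_i-e_j)$, extended by a zero $M$th coordinate, is also strictly ordered as in $P'$. Rescaling so that the weights are $\pi_l/4$ preserves this property.

Choose $h$ whose displayed utilities are ordered as in $P$, with large gaps. By Lemma 5 with no appended wins, the reported order is then $P$ with limiting probability greater than $1-\delta/2$. Next choose $c$ so large that $h_u+\frac c2\Sigma(e_i-e_j)$ is ordered as in $P'$, again with large gaps. By Lemma 5, the order reported from the augmented data is $P'$ with limiting probability greater than $1-\delta/2$. A union bound completes the proof. ∎
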